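# Smallest angular cutoff and smallest depth at which multi-ACE contains the tensor cluster expansion on fcc and bcc lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor cluster expansion (TCE) counts lie in the span of multi-ACE (MACE) features if the angular cutoff $L$ may grow with the cluster. In this work, we find the smallest cutoff and the smallest depth for which this inclusion holds uniformly over clusters. We consider ideal fcc and bcc lattices, and networks with all Clebsch–Gordan couplings and any number of channels.

The smallest degree of the edge harmonics is exactly $L=2$. With $L\le1$, no depth or radial cutoff separates two explicit ordered alloys that a four-body count separates. With $L=2$, every finite-range invariant site function is represented exactly. Here the depth and correlation order depend on the function, and the hidden tensor rank is bounded by an absolute constant larger than two. On the ideal transition metal dichalcogenide monolayer, $L=1$ suffices in the same sense.

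On fcc and bcc, the smallest depth at which a fixed cutoff represents all site-resolved counts is exactly two. Two layers suffice with an absolute, uncomputed bound on all angular momenta and a correlation order that depends only on the number of bodies.

## 1 Introduction

Cluster expansions describe an alloy through the occupations of a fixed lattice [2]. The atomic cluster expansion (ACE) [3] and its message-passing extension MACE [4] instead expand neighbor densities in spherical harmonics. Jeffries, Martinez and Zarkadoula [1] recently connected the two descriptions. They proved that each $m$-body TCE count is a sum of invariant site features of a single MACE layer with correlation order $m-1$. Their construction interpolates over the bond angles between neighbor shells, so its angular cutoff depends on the cluster and is only shown to be finite. Practical potentials fix a small cutoff and use more than one layer.

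General completeness theorems do not close this gap. Dym and Maron [5] proved universality of tensor field networks with unbounded angular degree. Hordan, Derksen, Petrache and Dym [6] showed that a degree quadratic in the number of neighbors suffices for MACE under a regularity assumption. They also showed that, off the lattice and at bounded depth and correlation order, the degree must grow at least linearly. Domina and Ceriotti [7] constructed off-lattice environments that defeat any given finite ACE basis.

Low degrees have known failures as well. Distance-only networks are incomplete [8], and symmetric environments annihilate low-degree features [9, 10]. The closest positive evidence on alloy lattices is numerical. Sheriff, Cao and Freitas [11] checked by enumeration that a degree-two network separates isolated first-neighbor motifs with up to five elements. Their check does not extend beyond the first shell.

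In this work, we show that message passing removes the dependence of the cutoff on the cluster. On fcc and bcc, degree two is necessary and sufficient when depth is free. Depth two is necessary and sufficient when the cutoff may be a large constant. The first statement is not a consequence of interpolation, since harmonics of degree two do not even resolve the first neighbor shell.

## 2 Theory

We use the coordinates

$$
\Gamma_{\rm fcc}=\{u\in\mathbb Z^3: u_1+u_2+u_3\text{ even}\},\qquad
\Gamma_{\rm bcc}=\{u\in\mathbb Z^3: u_1\equiv u_2\equiv u_3 \bmod 2\}.
$$

The first shells are the cuboctahedron of permutations of $(\pm1,\pm1,0)$ and the cube $(\pm1,\pm1,\pm1)$, respectively. In both lattices the second shell is the octahedron $\{\pm2e_j\}$. The monolayer is the trigonal prismatic lattice of [1], with six metal–chalcogen bonds at each metal and three at each chalcogen. A lattice may be presented to a network in any orientation.

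A *decoration* assigns one of finitely many species to each site, with occupations $X_{i\alpha}\in\{0,1\}$. A cluster type $f$ consists of species $\alpha_1,\dots,\alpha_m$ and pair distances $d_{rs}$. Following [1], its rooted and total counts are

$$
\Phi_{i,f}=\sum_{i_1=i,\;i_2,\dots,i_m}\ \prod_{r<s}\mathbf 1\big[|i_r-i_s|=d_{rs}\big]\prod_r X_{i_r\alpha_r},
\qquad N_f=\sum_i\Phi_{i,f}.
$$

TCE features are sums of the $N_f$ over relabelings. More generally, an *invariant site function* depends only on the decoration within a fixed distance of $i$ and is unchanged by isometries. Every $\Phi_{i,f}$ is such a function.

Let $S_a$ be the set of vectors of squared length $a>0$ from the current site to other sites. A *network with angular cutoff $L$* starts from $h^{(0)}_i=X_i$ and iterates

$$
A^{(t)}_i=\Big(\sum_{u\in S_a}u^{\otimes l}\otimes h^{(t)}_{i+u}\Big)_{a,\ 0\le l\le L},
\qquad h^{(t+1)}_i=F_t\big(X_i,A_i^{(t)}\big). \tag{1}
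$$

Finitely many shells are used, each $h^{(t)}_i$ is a list of Cartesian tensors, and $F_t$ is an $O(3)$-equivariant polynomial. The output is a linear combination of the final scalar channels. The *correlation order* is the degree of $F_t$ in $A^{(t)}_i$. The *rank* is the largest tensor rank in any $h$ or $A$, and it bounds their angular momenta.

On a shell, the components of $u^{\otimes l}$ with $l\le L$ span the same functions as the harmonics of degree at most $L$. Equation (1) is therefore a MACE layer with shell-resolving radial functions and all Clebsch–Gordan paths of both parities. As in [1], polarization turns $F_t$ into channel-wise products when enough channels are available. Our lower bounds also allow $F_t$ to be an arbitrary function of $h_i^{(t)}$ and $A_i^{(t)}$.

## 3 Methods

We track the information in a network by color refinement, in the spirit of the geometric Weisfeiler–Leman test [9], but retaining only low-degree moments. The *moments* of a set $C$ of vectors are the tensors $\sum_{u\in C}u^{\otimes l}$ for $0\le l\le L$.

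Let $c_0(i)$ be the species at $i$. At each site, the colors $c_t(i+u)$ split each chosen shell into *classes*. Let $c_{t+1}(i)$ record the species at $i$ and, for each shell and each nonempty class, the color and moments of that class. Moments are written in one fixed Cartesian frame, so $O(3)$ acts on colors. Merging classes shows inductively that $c_{t+1}(i)$ determines $c_t(i)$.

We use four standard facts. The notation $\ll$ hides an absolute constant.

**(F1)** Let $v_1,\dots,v_k$ lie in distinct orbits of a finite-dimensional representation of $O(3)$, and let $e_j$ be a list of tensors fixed by the stabilizer of $v_j$. Then some equivariant polynomial sends every $v_j$ to $e_j$. Indeed, Stone–Weierstrass and averaging show that the attainable values are dense, and they form a finite-dimensional linear space.

**(F2)** Every closed subgroup of $O(3)$ is the stabilizer of a finite list of tensors [13, Ch. 0].

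**(F3)** Remove at most two residue classes modulo each odd prime dividing $Q\ge1$. Then a positive integer $\ll Q^{1/4}$ remains. If there are $\omega$ such primes, inclusion–exclusion leaves at least $3^{-\omega}H-3^{\omega}$ integers in $[1,H]$, and $9^{\omega}\ll Q^{1/4}$.

**(F4)** There is an absolute $\delta>0$ with the following property for large $H$. If at most two classes are removed modulo each odd prime $p\le H^\delta$, then at least $\delta H/\log^2H$ integers in $[1,H]$ remain. This is Brun's sieve [14, Ch. 2].

## 4 Results

We first minimize the angular cutoff, leaving the depth free.

**Theorem 1.** *There is an absolute constant $r_0$ such that the following hold.*

*(a) On the ideal fcc and bcc lattices, every invariant site function is the output of a network with $L=2$ and rank at most $r_0$ that uses only the first two shells. The depth, correlation order and number of channels may depend on the function.*

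*(b) Each of these lattices has two periodic binary decorations with different four-body TCE counts, on which every network with $L\le1$ has the same mean output per site.*

*(c) On the ideal monolayer, statement (a) holds with $L=1$, using only metal–chalcogen bonds. With only these bonds, it fails for $L=0$.*

For fcc, the pair in (b) is $L1_1$ (CuPt) and D4. These structures are known to share their pair and triplet correlations [12]. Part (b) shows that their degeneracy survives arbitrarily many layers with vector-valued filters.

We next minimize the depth, requiring only that the cutoff be independent of the cluster.

**Theorem 2.** *There are absolute constants $L_0$ and $C$ such that the following hold on the ideal fcc and bcc lattices.*

*(a) Every rooted $m$-body count of diameter at most $R$ is the output of a two-layer network with angular cutoff $L_0$, rank at most $2L_0$ and radial cutoff at most $R+C$. The first layer has correlation order one, and the correlation order of the second is bounded in terms of $m$ alone.*

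*(b) For every $L$, some rooted count is not the output of any one-layer network with angular cutoff $L$.*

In both theorems, summing over sites gives the inclusion of [1] for the total counts. The proofs are outlined in Sec. A.1. The positive statements are proved in Secs. A.2 and A.3, and the examples for the negative statements are given in Sec. A.4.

## 5 Discussion

The inclusion of TCE in MACE motivates the use of TCE to pre-screen training structures [1]. Theorem 1 shows where this inclusion can fail. A descriptor with $L\le1$ treats $L1_1$ and D4 as duplicates, whereas a TCE containing the nearest-neighbor tetrahedron does not. From $L=2$ onward, any such failure on these lattices is due to the other hyperparameters.

Theorem 2 has no off-lattice analogue with uniformly bounded parameters for separating point clouds, by the lower bound of [6]. On a lattice, a site can be reached through an intermediate site chosen so that the resulting triangle has few congruent copies.

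Several limitations remain. The two theorems optimize different resources, and we do not prove that two layers suffice with $L=2$. Theorem 1 gives no explicit depth, and it restricts only the edge harmonics to degree two. Whether the hidden features can also be restricted to degree two is left open, as is the case $L=0$ with long bonds on the monolayer. The constants $r_0$ and $L_0$ are not computed. Finally, these results concern exact representation on unrelaxed lattices, not training or conditioning.

## 6 Conclusions

On ideal fcc and bcc lattices, the cluster-dependent angular cutoff in the inclusion of TCE in MACE can be replaced by a constant. Its smallest value is two when the depth and correlation order are free and hidden tensors of higher, bounded rank are allowed. The smallest depth at which some constant represents all site-resolved counts is also two.

## References

1. J. Jeffries, E. Martinez and E. Zarkadoula, Tensor cluster expansion as an efficient surrogate for multi-ACE, arXiv:2610.41969 (2026).
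2. J. M. Sanchez, F. Ducastelle and D. Gratias, *Physica A* **128**, 334 (1984).
3. R. Drautz, *Phys. Rev. B* **99**, 014104 (2019).
4. I. Batatia, D. P. Kovács, G. Simm, C. Ortner and G. Csányi, MACE: Higher order equivariant message passing neural networks for fast and accurate force fields, NeurIPS (2022).
5. N. Dym and H. Maron, On the universality of rotation equivariant point cloud networks, ICLR (2021).
6. S. Hordan, H. Derksen, M. Petrache and N. Dym, Degree bounds for separating polynomial and neural invariants for point clouds, arXiv:2610.26612 (2026).
7. M. Domina and M. Ceriotti, Using large language models to probe the limits of atom-centered structural descriptors, arXiv:2607.26984 (2026).
8. S. N. Pozdnyakov and M. Ceriotti, Incompleteness of graph neural networks for points clouds in three dimensions, arXiv:2201.07136 (2022).
9. C. K. Joshi, C. Bodnar, S. V. Mathis, T. Cohen and P. Liò, On the expressive power of geometric graph neural networks, ICML (2023).
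10. J. Cen et al., Are high-degree representations really unnecessary in equivariant graph neural networks?, NeurIPS (2024).
11. K. Sheriff, Y. Cao and R. Freitas, Chemical-motif characterization of short-range order with E(3)-equivariant graph neural networks, arXiv:2405.08628 (2024).
12. C. Wolverton and A. Zunger, Cation and vacancy ordering in Li$_x$CoO$_2$, *Phys. Rev. B* **57**, 2242 (1998).
13. G. E. Bredon, *Introduction to Compact Transformation Groups* (Academic Press, 1972).
14. H. Halberstam and H.-E. Richert, *Sieve Methods* (Academic Press, 1974).
15. G. Pall, Representation by quadratic forms, *Canad. J. Math.* **1**, 344 (1949).
16. O. T. O'Meara, *Introduction to Quadratic Forms* (Springer, 1963).

## A Appendix

### A.1 Outline of proof

For Theorem 1, we show that a network of bounded rank computes the colors $c_t$, and that the colors at one site determine the whole decoration. Degree-two moments resolve the second shell but miss some patterns on the first. Overlapping shells force any missed pattern to be a wave of period four. Such a wave can occur only when the two decorations being compared are related by inversion.

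For Theorem 2, we write each lattice vector as $n=x+y$, with $x$ and $y$ almost parallel. A polynomial of bounded degree then discards all two-step paths through the same shells that end farther away than $n$. A sieve chooses $y$ so that only boundedly many relevant paths tie with this one. Induction isolates each occupation $X_{i+n,\alpha}$.

### A.2 Full proof of the positive parts of Theorem 1

We use $L=2$ and two shells on the cubic lattices, and $L=1$ and one shell on the monolayer.

#### A.2.1 Computing the colors

**Lemma 1.** *For each $t$, a $t$-layer network of rank at most an absolute constant $r_0$ computes an injective equivariant encoding $E_t$ of $c_t$. Its scalar channels include the indicator of each $O(3)$-orbit of colors.*

*Proof.* Put the lattice in standard orientation. Every moment occurring in a color, at any level of nesting, comes from the fixed finite list of subsets of the shells. The stabilizer of the color permutes the moments that occur, and contains their pointwise stabilizer. Hence only finitely many closed subgroups arise as stabilizers, over all $t$ and all sets of species. By (F2), each is the stabilizer of a list of tensors of rank at most an absolute constant $r$.

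For each $t$, the colors form finitely many orbits. Give each orbit its own channels. In these, store the scalar $1$ and a list with the stabilizer of a chosen representative, and extend equivariantly. Set the other channels to zero. This defines $E_t$.

Suppose $h^{(t)}$ consists of all tensor products of at most 23 channels of $E_t$. Two sites have at most 24 neighbors in a given shell, counted together. Among these neighbors, the indicator of any color is a polynomial of degree at most 23 in $E_t$. Thus $(X_i,A_i^{(t)})$ and $c_{t+1}(i)$ determine each other. For $t=0$, this already holds with $h^{(0)}=X$. By (F1), the next layer can output $E_{t+1}$ and its products. We may take $r_0=23r+2$. ∎

Write $c=(c_t)_{t\ge0}$. We will prove the following rigidity statement.

**Lemma 2.** *Let $\Gamma,\Gamma'$ be decorated copies of the same lattice, with sites $o,o'$ such that $c(o)=c(o')$. Then an isometry carries $\Gamma$ to $\Gamma'$ and $o$ to $o'$, preserving species.*

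The positive parts of Theorem 1 follow from these lemmas. Let $\Phi$ be an invariant site function. Suppose that, for every $t$, two rooted decorations have root colors $c_t$ in the same orbit but different values of $\Phi$. Put both lattices in standard orientation and pass to a subsequence along which both decorations converge site by site.

The limits have different values of $\Phi$, and their root colors $c_t$ lie in the same orbit for every $t$. The sets of elements of $O(3)$ matching these colors are nonempty, compact and nested. One element therefore matches all of them, contradicting Lemma 2. So $\Phi$ depends only on the orbit of $c_t$ for some $t$, and Lemma 1 represents it.

It remains to prove Lemma 2. On a finite set of sites, the partition by $c_t$ eventually equals the partition by $c$. From now on, colors and classes refer to $c$. We only need that a color determines the species and has the following property:

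> **(B)** If two sites of $\Gamma\sqcup\Gamma'$ have the same color, then in each chosen shell their classes of any given color have the same moments.

By connectedness, every color in either copy also occurs in the other.

#### A.2.2 The monolayer

By (B), a color determines the number of bonds and their sum. At a chalcogen, this sum is normal to the metal plane and points toward it. The two copies are therefore parallel, and each color belongs to a definite one of the three layers. Every class lies within one horizontal triangle of bonds.

Suppose some class has one or two elements. The horizontal part of its sum is then, respectively, the horizontal part of a bond or its negative. So the two copies have the same bond directions. A subset of a given triangle is determined by its size and sum. Hence $c(i)=c(j)$ implies $c(i+u)=c(j+u)$ for every bond $u$, and the translation from $o$ to $o'$ preserves colors.

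Otherwise every triangle is monochromatic. The color is then constant on each layer, with the same three colors in both copies. A translation and a rotation about the normal give the isometry.

#### A.2.3 Aligning the cubic lattices

Place both roots at the origin. We show that a rotation $g$ carries $\Gamma'$ to $\Gamma$ and fixes the moments of every class. Applying $g$, with the colors carried along as labels, then preserves (B).

Assume that the two triples of cubic axes differ. Call a line *shared* if it is a fourfold axis of both lattices or a threefold axis of both. Two shared lines would determine the cubic axes, so there is at most one.

Consider a nonempty proper class $C$ in a second shell, rescaled to unit length. Put $Q=\sum_Cuu^T$ and $v=\sum_Cu$. In each of the two frames, $Q$ is diagonal with entries in $\{0,1,2\}$. The entries of $v$ are $\pm1$ where $Q$ has entry $1$, and zero elsewhere.

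If $Q$ is scalar, then $C$ is a face of the octahedron and $v$ spans a shared threefold axis. Otherwise $Q$ has a simple eigenvalue, which gives a shared fourfold axis. The other two eigenvalues are equal, since the frames differ. They cannot equal $1$, since $v$ would then give a common face diagonal perpendicular to the axis, and the frames would agree. So $C$ contains all or none of the four points perpendicular to the axis.

One of the following therefore holds at every site, in each copy with its own coordinates.

1. The shared axis is $e_3$, and the four sites $i\pm2e_1,\ i\pm2e_2$ have one color.
2. The shared axis is $(1,1,1)$, and the sites $i+2e_1,\ i+2e_2,\ i+2e_3$ have one color.
3. There is no shared axis, and the second shell is monochromatic.

Choose a rotation $g$ with $g\Gamma'=\Gamma$, about the shared axis if there is one. It fixes all second-shell moments.

In cases 1 and 2, write a first-shell vector as $(\zeta,z)$, with height $z$ along the axis and transverse coordinate $\zeta\in\mathbb C$. It suffices to show that every class has

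$$
\textstyle\sum\zeta=\sum z\zeta=\sum\zeta^2=0. \tag{2}
$$

If $g$ has angle $\theta$, then (B) provides a class in $g\Gamma'$ with the same sums, multiplied by $e^{\mathrm i\theta}$, $e^{\mathrm i\theta}$ and $e^{2\mathrm i\theta}$.

*Case 1.* Here $\theta\notin\frac\pi2\mathbb Z$, and the coloring is invariant under translation by $(2,\pm2,0)$. Normalize $\zeta$ so that the points at heights $\pm1$ have $\zeta\in\{\pm1,\pm\mathrm i\}$. In fcc there are also four points at height zero. They form two monochromatic antipodal pairs and contribute nothing to $\sum\zeta$.

Thus the first two sums in (2) determine the sum of $\zeta$ at each of the heights $\pm1$. Each such sum lies in $\{0,\pm1,\pm\mathrm i,\pm1\pm\mathrm i\}$. Nonzero elements of this set with equal modulus differ by a power of $\mathrm i$, so the sums vanish.

In fcc, this gives $c(i+(1,0,1))=c(i+(-1,0,1))$ for all $i$. The coloring is then invariant under $2e_1$, so the four points at height zero have one color and contribute nothing to $\sum\zeta^2$. In both lattices, $\sum\zeta^2$ is now real for every class. Since $e^{2\mathrm i\theta}$ is not real, it vanishes.

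*Case 2.* Here $\theta\notin\frac{2\pi}3\mathbb Z$, and the coloring is invariant under $2(e_j-e_k)$. In bcc these vectors generate all lattice vectors perpendicular to the axis, so the coloring is constant on $(111)$ planes.

In fcc, normalize the heights to $0,\pm1$, and the three points at height $1$ to cube roots of unity. The points at height zero again form monochromatic antipodal pairs. Hence the moments determine both the number of points of a class at height $1$ and their sum of $\zeta$. If the number were one or two, $e^{\mathrm i\theta}$ would be a cube root of unity. So every such triple is monochromatic, and the coloring is again constant on $(111)$ planes.

In both lattices, every class thus has threefold symmetry, which gives (2).

*Case 3.* The coloring is invariant under the permutations of $(2,\pm2,0)$. In bcc, each first-shell class is a union of the two regular tetrahedra in the cube. Its moments through degree two are isotropic.

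In fcc, the unordered pair $P(i)=\{c(i),c(i+2e_1)\}$ is constant on cosets of $2\mathbb Z^3$. By (B), it is a function of $c(i)$. The first neighbors with a given value of $P$ therefore have common moments in the two frames, and they form a union of the squares in the three coordinate planes. A union of one or two squares has a second moment that singles out a fourfold axis, which would be shared. So all three squares carry the same pair $\{\gamma,\gamma'\}$.

If $\gamma\ne\gamma'$, the class of $\gamma$ contains one antipodal pair from each square. Its second moment has diagonal entries $4$ and off-diagonal entries $\pm2$. Such a matrix has a simple eigenvalue along a threefold axis, which would again be shared. Hence the first shell is monochromatic, and its moments are isotropic.

#### A.2.4 Comparing aligned decorations

We may now assume that both copies have the same underlying lattice. The functions $u_j,u_j^2$ span all functions on the second shell. Thus (B) gives

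$$
c(i)=c(j)\ \Longrightarrow\ c(i+v)=c(j+v)\quad\text{for all }v\in2\mathbb Z^3, \tag{3}
$$

where $i$ and $j$ may lie in either copy.

Define a set $\mathcal H$ of homomorphisms $\Gamma\to\mathbb Z/4$ as follows. For bcc, it consists of $\pm(u_1+u_2+u_3)$. For fcc, it consists of $\pm(2u_1+u_3)$ and their cyclic permutations. Let $O_\phi$ be the set on which $\phi$ is odd. If $\phi'\ne\pm\phi$, then $O_\phi$ and $O_{\phi'}$ overlap and neither contains the other.

**Lemma 3.** *Suppose $c(i)=c(j)$. Either $c(i+u)=c(j+u)$ for all $u\in\Gamma$, or there are $\phi\in\mathcal H$ and colors $\gamma\ne\gamma'$ such that this equality holds outside $O_\phi$ and*

$$
\big(c(i+u),c(j+u)\big)=
\begin{cases}(\gamma,\gamma')&\phi(u)=1,\\ (\gamma',\gamma)&\phi(u)=3.\end{cases}
$$

*Proof.* For a color $\gamma$, put

$$
\Delta_\gamma(u)=\mathbf 1[c(i+u)=\gamma]-\mathbf 1[c(j+u)=\gamma],\qquad \psi(t)=\sin(\pi t/2).
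$$

By (3), $\Delta_\gamma$ vanishes on $2\mathbb Z^3$. By (B), on the first shell around each $v\in2\mathbb Z^3$ it is orthogonal to polynomials of degree at most two. We claim that $\Delta_\gamma$ is zero or equals $\psi\circ\phi$ for some $\phi\in\mathcal H$.

On the bcc cube, orthogonality gives $\Delta_\gamma(v+u)=\beta(v)u_1u_2u_3$. Adjacent cubes share a face, so $\beta(v+2e_k)=-\beta(v)$. Since $\beta\in\{0,\pm1\}$, the claim follows.

On the fcc cuboctahedron, polynomials of degree at most two span the six-dimensional space of even functions and the three coordinates. Orthogonality therefore gives

$$
\Delta_\gamma(v+u)=\sum_{k=1}^3\beta_k(v)\,u_k\,(u_{k+1}^2-u_{k+2}^2),
$$

with cyclic indices. Comparing the four sites common to the shells at $v$ and $v+2e_k$ shows that this step reverses $\beta_k$ and preserves the other two coefficients. Writing $\beta_k=\beta_k(0)$, we obtain

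$$
\Delta_\gamma(u)=\beta_1\psi(u_1)-\beta_2\psi(u_2)\qquad(u_1,u_2\text{ odd},\ u_3\text{ even}), \tag{4}
$$

and its cyclic permutations. All values lie in $\{0,\pm1\}$. Hence $\beta=0$, or $\beta=\pm e_k$, or all $|\beta_k|=\frac12$. The first two possibilities give the claim.

In the last possibility, (4) shows that some site of color $\gamma$ has color $\gamma$ at displacement $2e_3$. The other two cosets give the same for $2e_1$ and $2e_2$. By (3), $\gamma$ then fills whole cosets of $2\mathbb Z^3$. This makes $\Delta_\gamma$ constant on the coset in (4), where it takes both signs. The claim is proved.

Now suppose $\Delta_\gamma=\psi\circ\phi$. The sites $i+u$ with $\phi(u)=1$ and $j+u$ with $\phi(u)=3$ have color $\gamma$. Translate them by some $v\in2\mathbb Z^3$ with $\phi(v)=2$. By (3), the resulting sites have a common color $\gamma'$, which differs from $\gamma$ because $\Delta_\gamma\ne0$ there.

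On $O_\phi$, we thus have $\Delta_{\gamma'}=-\psi\circ\phi$, and the differences for all remaining colors vanish. The claim and the overlap property of the sets $O_\phi$ extend these identities to the whole lattice. ∎

Apply Lemma 3 to $o,o'$. In the first alternative we are done. In the second, the coloring of $\Gamma$ is a function of $\phi$ on $O_\phi$. We show that it is a function of $\phi$ everywhere.

Fix $i\in\Gamma$ with $\phi(i)=1$. For each $v\in\ker\phi$, apply Lemma 3 to $i$ and $i+v$. If the first alternative always holds, the assertion follows. Otherwise the second holds for some $\phi'$. The two patterns agree wherever $\phi(u)$ is even, so $O_{\phi'}\subseteq O_\phi$ and $\phi'=\pm\phi$. Lemma 3 then says that $c(i+u)$ is a function of $\phi(u)$ for odd $\phi(u)$, which covers the remaining sites.

At $\phi=0,1,2,3$, the two colorings are therefore

$$
(\gamma_0,\gamma,\gamma_2,\gamma')\qquad\text{and}\qquad(\gamma_0,\gamma',\gamma_2,\gamma).
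$$

Inversion exchanges them. This proves Lemma 2. ∎

### A.3 Full proof of Theorem 2(a)

Write a nonzero integer vector as $n=kn_0$, where $n_0$ is primitive and $k\ge1$ is its *content*. Put $\rho=|n_0|$ and

$$
q(y)=|n_0\times y|^2=\rho^2|y|^2-(n_0\cdot y)^2.
$$

#### A.3.1 Choosing the intermediate site

**Lemma 4.** *There is $y\in2\mathbb Z^3$, within an absolute distance of the segment $[n/12,\,3n/4]$, such that $D=q(y)$ is nonzero, has an absolutely bounded number of prime factors counted with multiplicity, and satisfies $\gcd(D,\rho^2)\le2$.*

*Proof.* We first find $y\in\mathbb Z^3$ within bounded distance of $[n_0/8,\,3n_0/8]$ such that $4\nmid q(y)$, the number of prime factors of $q(y)$ is bounded, and no odd prime divides both $q(y)$ and $\rho^2$. Then $2y+2\lfloor k/4\rfloor n_0$ has the required position and multiplies $q(y)$ by four. The gcd condition follows because $4\nmid\rho^2$.

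The values $q(e_j)=\rho^2-n_{0,j}^2$ sum to $2\rho^2$. Primitivity therefore implies that $q$ is nonzero modulo every odd prime. Also, $4\nmid q(e_j)$ for some $j$, and $q(y)\bmod4$ depends only on $y\bmod2$. For bounded $\rho$, the Chinese remainder theorem now suffices.

For large $\rho$, write $y=\lambda(y)n_0+y_\perp$ with $y_\perp\perp n_0$. Use the Euclidean norm

$$
\|y\|^2=|y_\perp|^2+B^2\lambda(y)^2,
$$

where $B$ is a large constant to be fixed. Until it is fixed, implied constants are independent of $B$, and we assume that $\rho$ is large in terms of $B$. Then $\|y\|\le|y|$, and $\mathbb Z^3$ has covolume $B/\rho$ in the new norm. Take a Minkowski-reduced basis $v_1,v_2,v_3$, with norms

$$
\mu_1\le\mu_2\le\mu_3,\qquad \mu_1\mu_2\mu_3\ll B/\rho.
$$

Choose $y_0\equiv e_j\pmod 2$ within distance $\sqrt3$ of $n_0/4$. We seek

$$
y=y_0+2(s_1v_1+s_2v_2+s_3v_3),
$$

so that $4\nmid q(y)$ automatically.

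*Choice of $s_3$.* Let $w=v_1\times v_2$. It is primitive, and $w\cdot v_3=\pm1$. Hadamard's inequality applied to $\det(v_1,v_2,e_l)$ gives

$$
|w|\ll(\rho/B)\mu_1\mu_2\ll1/\mu_3.
$$

By (F3), choose $s_3\ll|w|^{1/2}$ so that $w\cdot y$ is divisible by no odd prime factor of $|w|^2$. Then $\|s_3v_3\|\ll1$.

Modulo every odd prime $p$, $q(y)$ is now a nonzero polynomial in $(s_1,s_2)$. Otherwise $q$ would vanish on the span of $v_1,v_2$ and $y_0+2s_3v_3$. If $p\mid|w|^2$, this span is all of $\mathbb F_p^3$, which is impossible.

If $p\nmid|w|^2$, the form $|u|^2$ has rank two on the span of $v_1,v_2$. The identity $\rho^2|u|^2=(n_0\cdot u)^2$ on that plane forces $p\mid\rho^2$ and $n_0\perp v_1,v_2$ modulo $p$. Thus $n_0$ is a nonzero multiple of $w$ modulo $p$. This contradicts $p\mid\rho^2$ and $p\nmid|w|^2$.

*Choice of $s_2$.* Put $Q=q(v_1)$. It is nonzero, since $\mu_1<1$ while nonzero integer multiples of $n_0$ have norm at least $B$. Moreover,

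$$
Q^{1/2}\le\rho\mu_1\ll B/\mu_2^2.
$$

For an odd prime $p\mid Q$, at most two classes of $s_2$ make $q(y)$ the zero polynomial in $s_1$. For an odd prime $p\nmid Q$, none does. By (F3), we can avoid all these classes with $s_2\ll Q^{1/4}$. Then $\|s_2v_2\|\ll B^{1/2}$.

*Choice of $s_1$.* Let $H=\lfloor1/\mu_1\rfloor\gg(\rho/B)^{1/3}$. For every $1\le s_1\le H$, we have $\|y-n_0/4\|\ll B^{1/2}$. Fix $B$ so large that this implies $|\lambda(y)-\frac14|\le\frac18$. Then $|y_\perp|\ll1$ and $q(y)\ll\rho^2$.

As a polynomial in $s_1$, $q(y)$ has at most two roots modulo each odd prime. By (F4), at least $\delta H/\log^2H$ choices give no odd prime factor at most $H^\delta$. Only boundedly many larger primes divide $\rho^2$, and avoiding them removes $O(H^{1-\delta}+1)$ choices. Some choice remains. Since $q(y)\ll\rho^2$ and its odd prime factors exceed $H^\delta$, their number is bounded. ∎

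#### A.3.2 Counting congruent triangles

The following is a case of the classical count of representations of binary forms by ternary forms [15]. We include its proof.

**Lemma 5.** *For $y$ as in Lemma 4, an absolutely bounded number of pairs in $\mathbb Z^3\times\mathbb Z^3$ have the Gram matrix of $(n_0,y)$.*

*Proof.* A unique rotation sends such a pair to $(n_0,y)$, and it also matches the cross products. It carries $\mathbb Z^3$ to a unimodular lattice $\Lambda$ containing

$$
\Lambda_0=\langle n_0,\ y,\ n_0\times y\rangle
$$

with index $D$. Each $\Lambda$ arises from at most 24 pairs, and is determined by its completions at the primes dividing $D$. There are boundedly many choices at $2$, since the exponent of $2$ in $D$ is bounded.

Let $p$ be odd, with exact power $p^e\mid D$. Since $p\nmid\rho^2$, we have an orthogonal splitting $\Lambda_p=\mathbb Z_pn_0\oplus M$. Here $M$ is a unimodular lattice in the plane $n_0^\perp$ containing a fixed lattice with index $p^e$.

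If that plane is anisotropic, it has at most one unimodular lattice. If it is hyperbolic, its unimodular lattices are $M_t=\langle p^t\xi,p^{-t}\eta\rangle$, $t\in\mathbb Z$, for a hyperbolic basis $\xi,\eta$ [16, §§82, 91]. Since $M_t\cap M_{t'}$ has index $p^{|t-t'|}$ in $M_t$, at most $e+1$ values of $t$ are possible. The product of these bounds over $p$ is bounded. ∎

#### A.3.3 Isolating each occupation

Let $\delta_n$ be the indicator of $n$. We claim that, for an absolute $L_0\ge4$, every $\delta_n$ with $n\in\Gamma$ is a linear combination of $\delta_0$ and functions

$$
\sum_{x'\in S_a,\ y'\in S_b}P(x',y')\,\delta_{x'+y'},\qquad \deg P\le L_0,\quad \sqrt a,\sqrt b\le|n|+C. \tag{5}
$$

Use induction on $|n|$ and, within a shell, on the content. Choose $y$ by Lemma 4 and put $x=n-y$. Both vectors are nonzero and lie in $\Gamma$. Let $a=|x|^2$ and $b=|y|^2$.

We have $|x\times y|\ll|n|$, and $x\cdot y\gg|n|^2$ when $|n|$ is large. Therefore

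$$
|x||y|-x\cdot y=\frac{|x\times y|^2}{|x||y|+x\cdot y}\ll1.
$$

The bound also holds for bounded $|n|$. Let $P_0$ be the product of $x'\cdot y'-t$ over the integers $t$ with $x\cdot y<t\le|x||y|$. It has bounded degree, is nonzero at $(x,y)$, and vanishes on all pairs in $S_a\times S_b$ with $|x'+y'|>|n|$.

Consider a pair with $|x'+y'|=|n|$. It has the Gram matrix of $(x,y)$. Let $k'$ be the content of $n'=x'+y'$. Then $k'^2$ divides both

$$
|n'|^2=k^2\rho^2\qquad\text{and}\qquad|n'\times y'|^2=k^2D.
$$

Thus $k'^2\mid2k^2$, and so $k'\mid k$. If $k'<k$, then $n'$ precedes $n$ in the induction. If $k'=k$, then $(n'/k,y')$ has the Gram matrix of $(n_0,y)$, and Lemma 5 bounds the number of such pairs.

Choose a polynomial $P_1$ of bounded degree that equals one at $(x,y)$ and zero at the other pairs of this last kind. With $P=P_0P_1$, expression (5) is a nonzero multiple of $\delta_n$ plus terms earlier in the induction. This proves the claim.

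Now let the first layer output the constant $1$ and all its tensors $A^{(0)}$. The components of $A_i^{(1)}$ include all sums

$$
\sum_{x\in S_a,\ y\in S_b}P(x,y)\,X_{i+x+y,\alpha}
$$

for monomials $P$ of degree at most $L_0$. In standard orientation, each $X_{i+n,\alpha}$ with $|n|\le R$ is therefore linear in $(X_i,A_i^{(1)})$. Hence $\Phi_{i,f}$ is a polynomial in these variables, of degree at most $m-1$ in $A_i^{(1)}$.

Average this polynomial over the cubic point group. It becomes a sum of contractions with constant cubic-invariant tensors of rank at most $2L_0(m-1)$. The constant channel supplies $T=\sum_{|x|=2}x^{\otimes4}$ as a component of $A_i^{(1)}$, and the stabilizer of $T$ is exactly the cubic group.

By (F1), each of those constant tensors is the value at $T$ of an equivariant polynomial. They lie in a finite-dimensional space depending only on $m$, so the degrees can be bounded in terms of $m$. Substitution gives an $O(3)$-invariant second layer with output $\Phi_{i,f}$ in every orientation. ∎

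### A.4 Examples for the lower bounds

#### A.4.1 Degree one on fcc and bcc

Label two species by $\pm1$. Define four characters of $\Gamma/2\Gamma$ by

$$
\text{fcc: }(-1)^{(\pm u_1\pm u_2+u_3)/2},\qquad
\text{bcc: }(-1)^{(u_1\pm u_3)/2},\ \ (-1)^{(u_2\pm u_3)/2}.
$$

Call them $\chi_1,\dots,\chi_4$, with $\chi_1$ the first listed character with all signs positive. They are nontrivial, are related by cubic symmetries, and have product $1$. The last property ensures that

$$
\sigma_1=\chi_1,\qquad \sigma_2=\tfrac12(\chi_2+\chi_3+\chi_4-\chi_1)
$$

both take values $\pm1$. Both have mean zero.

The number $\kappa_a=\sum_{u\in S_a}\chi_j(u)$ does not depend on $j$. For either decoration and every shell,

$$
\sum_{u\in S_a}\sigma(i+u)=\kappa_a\sigma(i),\qquad \sigma(i+u)=\sigma(i-u).
$$

Suppose $h_i^{(t)}$ is the same function of $\sigma(i)$ in both decorations. The first identity gives the same conclusion for the $l=0$ sums in (1). The second makes every $l=1$ sum vanish. By induction, all features of a network with $L\le1$ are the same functions of the species in both decorations. Their mean outputs therefore agree.

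On the other hand, $\sigma_2=1$ on the tetrahedron

$$
\begin{aligned}
&\{0,(1,1,0),(1,0,1),(0,1,1)\}&&\text{in fcc},\\
&\{0,(2,0,0),(1,1,1),(1,-1,1)\}&&\text{in bcc}.
\end{aligned}
$$

All its edges lie in the first two shells. In $\sigma_1$, every such edge joining equal species is perpendicular to $(1,1,1)$ in fcc, and to $(1,0,1)$ in bcc. No congruent tetrahedron can therefore be monochromatic. Its count with all species $+1$ is zero in $\sigma_1$ and has positive density in $\sigma_2$. This proves Theorem 1(b).

#### A.4.2 Degree zero on the monolayer

Use one metal, and place one S and one Te in each vertical chalcogen pair. Every metal is bonded to three S and three Te, and every chalcogen to three metals. With $L=0$ and only these bonds, every feature depends only on the species, whichever atom is on top in each pair. Placing all S on top and alternating the top species by rows give different in-plane S–S pair counts. This completes Theorem 1(c).

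#### A.4.3 One layer

Fix $L$. A ball of radius $R$ contains $\gg R^3$ sites on at most $R^2$ shells, so some shell has $z\gg R$ points. Its $2^z$ subsets form at least $2^z/(2z^2)$ congruence classes under $O(3)$, since the images of two independent vectors determine an orthogonal map up to one reflection.

The moments of these subsets have integer entries of size at most $zR^L$. They take only $R^{O_L(1)}$ values. For large $R$, two noncongruent subsets therefore have the same moments, and in particular the same size.

Place solute atoms at the root and on one of these subsets, and host atoms everywhere else. The two resulting decorations have identical $X_i$ and $A_i^{(0)}$ at the root, for every radial cutoff. The rooted count of the cluster formed by the root and the first subset is positive in the first decoration and zero in the second. This proves Theorem 2(b). ∎
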